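# Curved Boundaries and coNEXPTIME-Completeness for Strong Products of Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how hard it is to decide membership of the strong product of coherent sets of desirable gambles, as defined by De Cooman and Miranda. Our lower bounds use binary variables with one assessment each, and a single four-valued variable with two assessments. Already with two binary variables, this strong product cannot be described by finitely many linear inequalities, strict or otherwise. When the number of binary variables grows, membership is coNP-hard for gambles given by their full table. It is coNEXPTIME-complete for gambles given as sums of terms in at most seven variables each. The same results hold for certain marginals that induce uniform probabilities. The coNEXPTIME upper bound extends to all marginals on finite spaces that are described by finitely many rational linear inequalities.

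## 1. Introduction

Large uncertainty models are usually assembled from small ones by means of independence judgements. When the small models are partial, it is attractive to express them as coherent sets of desirable gambles (Walley, 1991, 2000). Such a set determines a lower prevision, but it also says which gambles with lower prevision zero are strictly preferred to the status quo. On a single small space this extra information is cheap: finitely described sets can be handled by linear programming (Couso & Moral, 2011; Quaeghebeur, 2012).

De Cooman and Miranda (2012) introduced two ways of combining marginal sets. The first is the *independent natural extension*, which has since been carried over to credal networks (De Bock & De Cooman, 2015) and to infinite spaces (De Bock, 2019). It turns finitely generated marginals into a finitely generated joint. The second is the *strong product*: the intersection of the independent natural extensions of all maximal sets that include the marginals. Related notions are discussed by Cozman (2013). De Cooman and Miranda suspect that the strong product is the harder of the two to compute (their footnotes 8 and 9). They describe its cost as exponential in the number of variables, and leave the design of algorithms for it as an open problem (their Section 10).

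For lower previsions, the matter is well understood. The strong product of polytopes of probabilities is a polytope, whose extreme points are products of marginal extreme points. Even in general credal networks, inference under strong independence stays within the class $\mathrm{NP}^{\mathrm{PP}}$, for which it is complete (de Campos & Cozman, 2005; see Mauá, de Campos, Benavoli, & Antonucci, 2014, for refinements). We know of no earlier lower bound that is specific to the strong product of sets of desirable gambles. One might hope to compute it by enumerating extreme points too, with some bookkeeping for the boundary.

Our aim is to show that this is impossible. We use a number of coins and one four-sided die, with fixed marginals, and obtain three results.

*First*, for two coins and the die, the strong product is not semilinear (Theorem 4). No finite family of maximal sets determines it.

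*Second*, membership is coNP-hard even when the gamble is given by its full table (Theorem 11). For our finitely generated marginals, membership of the independent natural extension is decidable in time polynomial in that table. Unless P = NP, this confirms De Cooman and Miranda's suspicion, and rules out algorithms whose running time for $n$ variables is $2^{O(n)}$ times a polynomial in the input length.

*Third*, for sums of terms in at most seven variables, membership is coNEXPTIME-complete (Theorem 13). The corresponding question about the strong product of the lower previsions is in coNP for our finitely generated marginals, and in P for our uniform ones. By the time hierarchy theorems, these gaps are unconditional.

All three results concern exact membership, and so depend on boundary behaviour. They have a common cause: the maximal sets that include the marginal of the die carry a real parameter, and the coins can be made to multiply by it. That a single parameter or product makes linear programming NP-hard is known (Pardalos & Vavasis, 1991; Matsui, 1996; Bresler, Guo, & Polyanskiy, 2022; Boveroux, Carvalho, Lodi, & Louveaux, 2026), and our Lemma 9 is an error-tolerant form of this fact. What is new is that the strong product of fixed marginals simulates such programmes, even ones of exponential size.

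Section 2 recalls the necessary theory, and Section 3 introduces our marginals. In Section 4 we derive two criteria for membership. We apply them to a small example in Section 5, and to the simulation of linear systems in Section 6. Section 7 contains the complexity results.

## 2. Coherent Sets of Desirable Gambles and Their Products

We follow the notation of De Cooman and Miranda (2012), where the facts in Sections 2.1 and 2.2 can be found. All possibility spaces are finite.

### 2.1 Coherence and Maximality

A *gamble* on $\mathcal X$ is a real function on $\mathcal X$. It is *positive* if it is non-negative and non-zero. We write $\mathrm{posi}(\mathcal A)$ for the set of non-empty linear combinations of elements of $\mathcal A$ with positive coefficients.

A set $\mathcal D$ of gambles is *coherent* if it contains all positive gambles, does not contain $0$, and equals $\mathrm{posi}(\mathcal D)$. The smallest coherent set that includes $\mathcal A$, if there is one, is denoted by $\mathcal E(\mathcal A)$. We call it *finitely generated* when $\mathcal A$ is finite. A coherent set induces the lower prevision $\underline P(f):=\sup\{\mu\colon f-\mu\in\mathcal D\}$.

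A coherent set is *maximal* for inclusion if and only if it contains $f$ or $-f$ for every $f\neq0$. We let $m(\mathcal D)$ be the collection of maximal sets that include $\mathcal D$.

### 2.2 Independent Natural Extension and Strong Product

Consider coherent sets $\mathcal D_n$ on spaces $\mathcal X_n$, for $n$ in a finite set $N$, and let $\mathcal X_N$ be the product space. The *independent natural extension* $\otimes_{n\in N}\mathcal D_n$ is the coherent set of all gambles
$$f=\sum_{n\in N}h_n,\quad\text{where } h_n(x_{N\setminus\{n\}},\cdot)\in\mathcal D_n\cup\{0\}\text{ for all }n\text{ and }x_{N\setminus\{n\}},\tag{1}$$
and where not all $h_n$ are zero. We call the gambles $h_n(x_{N\setminus\{n\}},\cdot)$ the *sections* of $h_n$. The *strong product* is
$$\boxtimes_{n\in N}\mathcal D_n:=\bigcap\{\otimes_{n\in N}\mathcal M_n\colon \mathcal M_n\in m(\mathcal D_n),\ n\in N\}.\tag{2}$$
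The lower prevision it induces is the lower envelope of all products of linear previsions that dominate the marginal lower previsions (De Cooman & Miranda, 2012, Theorem 28).

### 2.3 Finite Descriptions

A set is *semilinear* if it is a finite Boolean combination of half-spaces. This class is closed under linear images, linear preimages and topological closure, and its closed convex members are polyhedra. It contains the finitely generated sets, and the sets with finitely many generalised extreme rays of Couso and Moral (2011) and Quaeghebeur (2012). By Eq. (1), it is closed under independent natural extension.

In our computational problems, the variables and their values are listed in the input, and numbers are rationals written in binary. A gamble is given as a sum of tables, each on a subset of the variables. It has *width* at most $k$ if no table involves more than $k$ variables. It is *tabulated* if it is given by one table on all variables.

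The class coNEXPTIME consists of the problems whose complements are decidable non-deterministically in time $2^{\ell^{O(1)}}$, where $\ell$ is the input length. Hardness refers to polynomial-time many-one reductions.

### 2.4 A Helpful Lemma

We need the well-known lexicographic structure of maximal sets.

**Lemma 1.** *Let $\mathcal M$ be maximal and let $H$ be a non-zero linear space of gambles. Then there is a non-zero linear functional $\lambda$ on $H$ that is non-negative on $\mathcal M\cap H$, and such that $\lambda(g)>0$ implies $g\in\mathcal M$. Consequently, in a suitable ordered basis, $\mathcal M$ consists of the gambles whose first non-zero coordinate is positive.*

*Proof.* The convex set $\mathcal M\cap H$ is non-empty and does not contain $0$, so some non-zero $\lambda$ is non-negative on it. If $\lambda(g)>0$, then $-g\notin\mathcal M$, whence $g\in\mathcal M$. For the last statement, apply this to the space of all gambles, then to the kernel of $\lambda$, and so on. □

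## 3. The Marginal Models

A *coin* is a variable with values in $\{0,1\}$. Let $d(x):=2x-1$, and define
$$\mathcal C:=\mathcal E(\{d\}),\qquad \mathcal C^*:=\{g\colon g(0)+g(1)>0\}\cup\mathrm{posi}(\{d\}).$$
The first set says only that $1$ is more likely than $0$. The second is maximal.

The *die* takes values in $\{1,2,3,4\}$. We write its gambles as vectors, with unit vectors $e_1,\dots,e_4$ and $\mathbf 1:=(1,1,1,1)$. Let
$$\phi:=(1,-1,0,0),\quad\chi:=(1,1,-2,0),\quad\eta:=(0,0,-2,2),\quad\rho_\vartheta:=(1,1,0,\vartheta).$$
Throughout, $\vartheta$ ranges over $[1,2]$. The plane $H$ spanned by $\chi$ and $\eta$ is the orthogonal complement of $\mathbf 1$ and $\phi$, and
$$\rho_\vartheta\cdot(\alpha\chi+\beta\eta)=2(\alpha+\beta\vartheta).\tag{3}$$
Our assessment for the die is $\mathcal A:=\{\eta-\chi,\,2\chi-\eta\}=\{(-1,-1,0,2),\,(2,2,-2,-2)\}$, and we define the coherent sets
$$\mathcal Q:=\mathcal E(\mathcal A),\qquad\mathcal Q^*:=\{g\colon\mathbf 1\cdot g>0\}\cup\{g\colon\mathbf 1\cdot g=0,\ \phi\cdot g>0\}\cup\mathrm{posi}(\mathcal A).$$

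**Definition 1.** *Consider finitely many coins and one die. In the* finitely generated model, *each coin has marginal $\mathcal C$ and the die has marginal $\mathcal Q$. In the* uniform model, *the marginals are $\mathcal C^*$ and $\mathcal Q^*$. We write $\mathcal S$ for the strong product in either model.*

Every statement about $\mathcal S$ below holds for both models. Note that $\mathcal C\subseteq\mathcal C^*$ and $\mathcal Q\subseteq\mathcal Q^*$. In the uniform model, all marginals and their strong product induce the uniform linear prevision.

Let $\Omega$ be the set of joint outcomes of the coins. We regard a gamble on all variables as a map $f\colon\Omega\to\mathbb R^4$, call its four components *layers*, and let $\langle u,f\rangle:=\sum_{w\in\Omega}u(w)\cdot f(w)$. We say that $f$ is *balanced* if $\sum_{w}f(w)\in H$.

## 4. Two Criteria for Membership

Both criteria are phrased in terms of the following polyhedral cones.

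**Definition 2.** *For $\vartheta\in[1,2]$ and $W\subseteq\Omega$, let $U_\vartheta(W)$ be the set of maps $u\colon\Omega\to\mathbb R^4$ such that:*

U1. *every layer of $u$ is non-decreasing in every coin;*

U2. *$\chi\cdot u(w)\geq0$ for all $w\in\Omega$;*

U3. *$\eta\cdot u(w)=\vartheta\,\chi\cdot u(w)$ for all $w\in W$.*

The essential point is that the same $\vartheta$ occurs in U3 for all $w\in W$.

**Proposition 2 (Rejection).** *If $f$ is balanced, and $\langle u,f\rangle<0$ for some $\vartheta$ and some $u\in U_\vartheta(\Omega)$, then $f\notin\mathcal S$.*

*Proof.* Choose $\vartheta'\in[1,2]\setminus\{\vartheta\}$. The vectors $\mathbf 1,\phi,\rho_\vartheta,\rho_{\vartheta'}$ form a basis. The gambles whose first non-zero inner product with them is positive therefore form a maximal set $\mathcal M$. By Eq. (3), both $\rho_\vartheta$ and $\rho_{\vartheta'}$ are non-negative on $\mathcal A$, so $\mathcal Q^*\subseteq\mathcal M$.

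Assume that $f\in\mathcal S$. Then $f$ has a decomposition (1) with respect to $\mathcal C^*$ for the coins and $\mathcal M$ for the die. Write it as $f=h+\sum_i h_i$, where $h$ belongs to the die and $h_i$ to coin $i$.

Every section has a non-negative sum and $f$ has sum zero, so every section has sum zero. The sections of $h_i$ are thus non-negative multiples of $d$. This gives $\sum_wh_i(w)=0$ and, by U1, $\langle u,h_i\rangle\geq0$.

The numbers $\phi\cdot h(w)$ are now non-negative, and they add up to zero because $f$ is balanced. Hence $h(w)\in H$ for all $w$. Write $h(w)=\alpha\chi+\beta\eta$. Then $\alpha+\beta\vartheta\geq0$ by Eq. (3), and U2 and U3 yield
$$u(w)\cdot h(w)=(\alpha+\beta\vartheta)\,\chi\cdot u(w)\geq0.$$
So $\langle u,f\rangle\geq0$, a contradiction. □

**Proposition 3 (Acceptance).** *Let $W\subseteq\Omega$ be non-empty. Suppose that for all $\vartheta$ and all $u\in U_\vartheta(W)$ we have $\langle u,f\rangle\geq0$, with equality only if $\chi\cdot u$ vanishes on $W$. Then $f\in\mathcal S$.*

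*Proof.* Fix maximal sets that include the marginals. Those of the coins contain $d$, and the set $\mathcal M$ of the die includes $\mathcal A$. Apply Lemma 1 to $\mathcal M$ and $H$. The resulting functional satisfies $\lambda(\chi)\leq\lambda(\eta)\leq2\lambda(\chi)$. As it is non-zero, $\lambda(\chi)>0$, and $\vartheta:=\lambda(\eta)/\lambda(\chi)$ lies in $[1,2]$.

The cone $U_\vartheta(W)$ has finitely many generators. By the hypothesis, there is an $\epsilon>0$ such that $\langle u,f-\epsilon\mathbb I_W\chi\rangle\geq0$ for each of them, and therefore on the whole cone.

By Farkas' lemma, $f-\epsilon\mathbb I_W\chi$ is a combination of the gambles that express U1–U3, with non-negative coefficients for U1 and U2. So $f=h+\sum_ih_i$, where the sections of the $h_i$ are non-negative multiples of $d$, and
$$h(w)=\alpha_w\chi+\beta_w(\eta-\vartheta\chi).$$
Here $\alpha_w\geq\epsilon$ on $W$, while $\alpha_w\geq0$ and $\beta_w=0$ outside $W$. Since $\lambda(h(w))=\alpha_w\lambda(\chi)$, every $h(w)$ lies in $\mathcal M\cup\{0\}$. Also $h\neq0$. Hence $f$ belongs to the independent natural extension of the chosen maximal sets, which were arbitrary. □

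## 5. A Strong Product with a Curved Boundary

Two coins suffice to apply U3 twice in succession, and this produces a square.

**Theorem 4.** *For two coins and the die, $\mathcal S$ is not semilinear.*

*Proof.* Denote the outcomes of the coins by $x_1,x_2$. Consider the balanced gambles
$$\begin{aligned}t:={}&x_1x_2\chi+d(x_1)e_1+d(x_2)e_2\\&+[(1-x_2)d(x_1)+(1-x_1)d(x_2)]e_3+[x_2d(x_1)+x_1d(x_2)]e_4,\\g_\mu:={}&(x_1+x_2-1)(\mu_1,0,\mu_2,\mu_3),\qquad\mu\in\mathbb R^3.\end{aligned}$$
For $u\in U_\vartheta(\Omega)$, the number $\langle u,t\rangle$ is the sum of $\chi\cdot u(11)$ and eight increments of layers of $u$. All nine summands are non-negative. They vanish exactly when $\chi\cdot u(11)=0$ and
$$u(11)-u(10)=(a,0,c,0),\quad u(11)-u(01)=(0,b,c,0),\quad u(11)-u(00)=(a,b,c,e)$$
for some $a,b,c,e\geq0$.

Applying U3 to the first two differences gives $\vartheta a=\vartheta b=2(\vartheta-1)c$. Applying it to the third then gives $e=(\vartheta-1)c$. So for some $\gamma\geq0$,
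$$(a,b,c,e)=\gamma\big(2(\vartheta-1),\,2(\vartheta-1),\,\vartheta,\,\vartheta(\vartheta-1)\big),\tag{4}$$
and $\langle u,g_\mu\rangle=\gamma F_\mu(\vartheta)$, where
$$F_\mu(\vartheta):=2\mu_1(\vartheta-1)+\mu_2\vartheta+\mu_3\vartheta(\vartheta-1).$$
The map $\mu\mapsto F_\mu$ is a linear bijection onto the polynomials of degree at most two. Let $\Pi$ be the set of all $\mu$ such that $\Lambda t+g_\mu\in\mathcal S$ for some real $\Lambda$.

Suppose first that $F_\mu(\vartheta)<0$ for some $\vartheta\in[1,2]$. Define $u$ by $u(11):=0$ and Eq. (4) with $\gamma=1$. It satisfies U1 and U3. It also satisfies U2, because $\chi\cdot u(10)=\chi\cdot u(01)=2$ and $\chi\cdot u(00)=4-2\vartheta$. Proposition 2 shows that $\mu\notin\Pi$.

Suppose next that $F_\mu>0$ on $[1,2]$. Adding a constant linear combination of $\mathbf 1$ and $\phi$ to $u$ affects neither U1–U3, nor $\chi\cdot u$, nor inner products with balanced gambles. To verify the hypothesis of Proposition 3 with $W=\Omega$, it is therefore enough to make $\langle u,\Lambda t+g_\mu\rangle$ positive on the compact set
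$$Z:=\{(\vartheta,u)\colon \vartheta\in[1,2],\ u\in U_\vartheta(\Omega),\ u(11)\in H,\ \langle u,u\rangle=1\}.$$
If $\langle u,t\rangle=0$ at a point of $Z$, then $u(11)$ is orthogonal to $\chi$ and, by U3, to $\eta$. So $u(11)=0$, which forces $\gamma>0$ and $\langle u,g_\mu\rangle>0$. The relatively open subsets of $Z$ on which $\langle u,\Lambda t+g_\mu\rangle>0$ thus increase with $\Lambda$ and cover $Z$. One of them equals $Z$, and so $\mu\in\Pi$.

The closure of $\Pi$ consequently corresponds to the cone of polynomials of degree at most two that are non-negative on $[1,2]$. This cone has an extreme ray through $(\vartheta-\vartheta_0)^2$ for every $\vartheta_0\in(1,2)$, so it is not a polyhedron. It would be one if $\mathcal S$ were semilinear. □

In the finitely generated model, this example has sixteen outcomes and four assessments. Each set in the intersection (2) is semilinear by Lemma 1, so no finite number of them produces $\mathcal S$.

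## 6. Simulating Linear Systems with a Parameter

We now extend the previous argument from one small system of equations to arbitrary ones.

### 6.1 Systems of Arrays

An *array* is a map from $\{0,1\}^m$ to the non-negative reals, so for $m=0$ it is a single number. We write $\mathbf 0$ for the all-zero string, and $s^{i\to p}$ for the string $s$ with its $i$-th bit set to $p$.

**Definition 3.** *A* term *is an expression $a(\pi(s))$ or $\vartheta a(\pi(s))$, where $a$ is an unknown array and $\pi\colon\{0,1\}^m\to\{0,1\}^m$ is given by a Boolean circuit. A* constraint *states that, for all $s$, one sum of terms is equal to, or at most, another. A* system *is a finite list of constraints, with a distinguished unknown $o$. For given $\vartheta$ and given arrays, the* residual *is the largest amount by which a constraint is violated.*

*The system is* solvable *if for some $\vartheta\in[1,2]$ there are arrays with residual zero and $o(\mathbf 0)>0$. It is* $L$-refuted *if the following hold for all $\vartheta\in[1,2]$ and all arrays:*

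R1. *$o(\mathbf 0)$ is at most $L$ times the residual;*

R2. *if the residual is zero, then all terms that contain $\vartheta$ vanish.*

We call a system *elementary* if each of its constraints has one of the following forms:

E1. $a(s)+b(s)=c(s)$;

E2. $b(s)=\vartheta a(s)$;

E3. $a(s^{i\to p})=b(s^{i\to p'})$.

**Lemma 5.** *Any system can be converted in polynomial time into an elementary one, with $E$ constraints say. If the old system is solvable then so is the new one, and if the old one is $L$-refuted then the new one is $2EL$-refuted. If $m=0$, this remains so.*

*Proof.* If $m>0$, append enough scratch bits $s'$ to compute each map $(s,s')\mapsto(\pi(s),\mathbf 0)$ by polynomially many instructions of the forms $s_i:=p$ and $s_i:=\neg(s_j\wedge s_k)$. The old entry $a(s)$ becomes $a(s,\mathbf 0)$.

Two constraints E3 define a fresh array $a_p$ with $a_p(s)=a(s^{i\to p})$, one for each value of $s_i$. Two such constraints also define a fresh array that equals one given array where $s_j=0$, and another where $s_j=1$.

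The composition of $a$ with an instruction of the first form is $a_p$. For the second form, let $c$ equal $a_1$ where $s_k=0$, and $a_0$ elsewhere. The composition then equals $a_1$ where $s_j=0$, and $c$ elsewhere. Treating the instructions from last to first, we obtain $a\circ\pi$.

Multiples by $\vartheta$ are formed with E2, and sums with E1. A zero array is defined by $a+a=a$. Inequalities and equalities between sums are expressed by E1 with a slack array or a zero array. We use fresh arrays for every occurrence.

Every exact solution of the old system extends to the new one. Conversely, each instance of an old constraint is recovered by using every new constraint at most once, with a factor of at most $2$. So the old residual is at most $2E$ times the new one. When the latter is zero, the new terms that contain $\vartheta$ take the same values as the old ones. □

### 6.2 From a System to a Gamble

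Fix an elementary system. We use $2m$ *address coins* $x=(x_{i,p})$, with $1\leq i\leq m$ and $p\in\{0,1\}$. Let $x^{i\to p}$ be obtained from $x$ by setting $x_{i,p}:=1$ and $x_{i,1-p}:=0$. Let $x(s)$ be the address with $x_{i,p}=1$ exactly when $s_i=p$. For an array $a$, define
$$\hat a(x):=\sum_{s}a(s)\prod_{i=1}^m x_{i,s_i}.$$
This function is non-decreasing, and $\hat a(x(s))=a(s)$. The constraints E1–E3 imply $\hat a+\hat b=\hat c$, $\hat b=\vartheta\hat a$ and $\hat a(x^{i\to p})=\hat b(x^{i\to p'})$, respectively.

Next we build a graph. Each *node* $j$ has an intended value $\gamma_j(x)\in\mathbb R^4$, and may have a *null layer*. The intended values are used only in the analysis. Each *link* between two nodes has a layer and a *domain* of addresses. Unless stated otherwise, the domain contains all addresses. We abbreviate
$$[\alpha,\beta]:=\Big(\alpha,\beta,\frac{\alpha+\beta}2,\frac{\alpha+\beta}2\Big).$$
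These are exactly the vectors orthogonal to $H$. We start with the following nodes.

| Node | Intended value | Null layer | Linked to (layer) |
|---|---|---|---|
| $a^0$, for each unknown $a$ | $[\hat a,\hat a]$ | none | $a^1$ (1) |
| $a^1$, for each unknown $a$ | $[\hat a,0]$ | 2 | $a^2$ (3) |
| $a^2$, for each unknown $a$ | $[0,\hat a]$ | 1 | $a^0$ (2) |
| a *sum node*, for each E1 | $[\hat a,\hat b]$ | none | $a^0$ (1), $b^2$ (2), $c^1$ (3) |
| a *product node*, for each E2 | $\hat a\rho_\vartheta$ | 3 | $a^1$ (1), $a^2$ (2), $b^0$ (4) |

A *slice* $j[i\to p]$ of a node $j$ is a fresh node with intended value $\gamma_j(x^{i\to p})$. It is linked to $j$ in layer 1, with domain $\{x\colon x=x^{i\to p}\}$.

For each constraint E3, we add slices $a^0[i\to p]$ and $b^0[i\to p']$, and link them to each other in layer 1. Finally, we add the chain of slices that ends in the *output node* $j_o:=o^0[1\to0]\cdots[m\to0]$, whose intended value is the constant $o(\mathbf 0)\mathbf 1$.

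No two links join the same pair of nodes. For an exact solution of the system, the intended values at the two ends of a link agree in its layer, on its domain.

Let $J$ be the set of nodes. Besides the address coins, we use a coin $z$ and a coin $T_j$ for each $j\in J$. We write outcomes as $(T,x,z)$, where $T:=\{j\colon T_j=1\}$. Fix an integer-valued function $\nu$ with
$$\nu(0)=1,\qquad\nu(1)=0,\qquad\nu(k)\leq0\text{ for }k\geq2,\tag{5}$$
and let $\nu_j:=T_j\,\nu(|T\setminus\{j\}|)$. The *tests* are the following gambles:

T1. $(1-z)\nu_j^2\chi$ for each product node $j$, and $\nu_j^2\chi$ for every other node $j$;

T2. $\nu_j^2\,d(z)e_r$ for each node $j$ with null layer $r$;

T3. $\nu_j^2\,d(x_{i,0})e_1$ and $\nu_j^2\,d(x_{i,1})e_1$ for each slice $j=j'[i\to p]$;

T4. $T_j\,d(T_k)\,\nu(|T\setminus\{j,k\}|)^2\,\mathbb I_B(x)e_r$ for each ordered pair $(j,k)$ joined by a link with layer $r$ and domain $B$.

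Let $t$ be the sum of all tests, and let $g:=\nu_{j_o}d(z)e_1$. Both are balanced. Indeed, the tests T1 take values in $H$. Each of the other gambles is $d$ of some coin times a function that does not depend on that coin, and so it sums to zero.

### 6.3 Correctness of the Construction

**Lemma 6 (Encoding).** *For any $\vartheta$ and any arrays with residual zero, there is a $u\in U_\vartheta(\Omega)$ with $\langle u,t\rangle=0$ and $\langle u,g\rangle=4^mo(\mathbf 0)$.*

*Proof.* Let $K$ bound all components of all intended values. Put $\sigma_1:=[0,2]$, $\sigma_2:=[2,0]$, $\sigma_3:=\rho_\vartheta$ and $\sigma_4:=0$, so that $\sigma_r$ vanishes in layer $r$. Define
$$u(T,x,z):=\begin{cases}0&\text{if }T=\emptyset,\\ z\gamma_j(x)&\text{if }T=\{j\},\\ z\max\{\gamma_j(x)_r,\gamma_k(x)_r\}\mathbf 1+K\sigma_r&\text{if }T=\{j,k\}\text{ is a link with layer }r,\\3K\mathbf 1&\text{otherwise.}\end{cases}$$
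Each value is the sum of a vector orthogonal to $H$ and a non-negative multiple of $\rho_\vartheta$. So U2 and U3 hold, by Eq. (3).

The map $u$ is non-decreasing in $x$ and $z$, and its components lie in $[0,3K]$. For U1, it remains to check that $u(\{j\},x,z)\leq u(\{j,k\},x,z)$ for a link with layer $r$. In layer $r$ this is clear. If $r\leq3$, it holds in the other layers because $\sigma_r$ is at least $1$ there. If $r=4$, it holds because both $\hat a\rho_\vartheta$ and $[\hat b,\hat b]$ attain their largest component in layer 4.

The tests T1–T3 and the gamble $g$ involve only one singleton $T=\{j\}$, and sets with $|T|\geq3$. On the latter, $u$ equals $3K\mathbf 1$ and contributes nothing. On the singleton, the tests contribute nothing by the choice of $\gamma_j$, while $g$ contributes $o(\mathbf 0)$ for each of the $4^m$ addresses.

A test T4 compares sets of size at least three, where $u$ is constant. It also compares $\{j\}$ with $\{j,k\}$ in layer $r$ for $x\in B$, where both values are $z\gamma_j(x)_r$. So it contributes nothing either. □

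For the converse, let $W$ be the set of all outcomes of the form $(\{j\},x(s),z)$.

**Lemma 7 (Decoding).** *There is an absolute integer constant $C$ with the following property. Let $u\in U_\vartheta(W)$ and $\tau:=\langle u,t\rangle$. Then $\tau\geq0$, and there are arrays with residual at most $C\tau$ such that*
$$\langle u,g\rangle\leq4^m\big(o(\mathbf 0)+Cm\tau\big).\tag{6}$$
*If $\tau=0$ and all terms that contain $\vartheta$ vanish for these arrays, then $\chi\cdot u$ vanishes on $W$.*

*Proof.* The number $\tau$ is a combination, with non-negative weights, of increments of layers of $u$ and of values of $\chi\cdot u$. These are non-negative by U1 and U2. Hence $\tau\geq0$, and any of them that has weight $1$ in some test is at most $\tau$.

We write $\approx$ for equality up to an absolute constant times $\tau$. Let
$$v_j(x):=u(\{j\},x,1)-u(\{j\},x,0)\geq0.$$
The tests give the following:

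- By T1, $\chi\cdot v_j(x)\approx0$, unless $j$ is a product node.
- By T2, $v_j(x)_r\approx0$ in a null layer $r$.
- By T4, $v_j(x)_r\approx v_k(x)_r$ on the domain of a link with layer $r$, since both $u(\{j\},x,z)_r$ and $u(\{k\},x,z)_r$ are within $\tau$ of $u(\{j,k\},x,z)_r$.

Combining T3 with the last item, we get for every slice and every address $x$ that
$$v_{j[i\to p]}(x)_1\approx v_{j[i\to p]}(x^{i\to p})_1\approx v_j(x^{i\to p})_1.\tag{7}$$

Define $a(s):=v_{a^0}(x(s))_1$ for each unknown $a$. Fix $s$, and drop the arguments $s$ and $x(s)$. By U3,
$$\eta\cdot v_j=\vartheta\,\chi\cdot v_j.\tag{8}$$
So $v_j\approx[(v_j)_1,(v_j)_2]$ for all nodes other than product nodes.

The links and null layers now give, in turn, $v_{a^1}\approx[a,0]$, $v_{a^2}\approx[0,a]$ and $v_{a^0}\approx[a,a]$. At a sum node, $v_j\approx[a,b]$, and the link in layer 3 yields $a+b\approx c$. At a product node, $v_j\approx(a,a,0,b)$, and Eq. (8) yields $b\approx\vartheta a$. For a constraint E3, Eq. (7) and the link between the two slices yield $a(s^{i\to p})\approx b(s^{i\to p'})$. Each of these deductions has a bounded number of steps, so the residual is at most $C\tau$ for an absolute $C$.

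By U1 and Eq. (5), $\langle u,g\rangle\leq\sum_xv_{j_o}(x)_1$. Applying Eq. (7) $m$ times, and enlarging $C$ if necessary, we find that $v_{j_o}(x)_1\leq o(\mathbf 0)+Cm\tau$ for all $x$. This proves Eq. (6).

Finally, let $\tau=0$. By T1, $\chi\cdot u$ vanishes on $W$, except perhaps at product nodes with $z=1$. At a product node $v_j=(a,a,0,\vartheta a)$, which is zero by assumption. So $\chi\cdot u$ vanishes there too. □

**Proposition 8 (Simulation).** *Let $\Lambda:=4^mC(L+m)+1$ and $f:=\Lambda t-g$. If the elementary system is solvable, then $f$ satisfies the hypothesis of Proposition 2, so $f\notin\mathcal S$. If it is $L$-refuted, then $f$ and $W$ satisfy the hypothesis of Proposition 3, so $f\in\mathcal S$.*

*Proof.* In the first case, Lemma 6 provides a $u$ with $\langle u,f\rangle=-4^mo(\mathbf 0)<0$. In the second case, Lemma 7 and R1 show that for all $u\in U_\vartheta(W)$,
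$$\langle u,f\rangle\geq\Lambda\tau-4^m(LC\tau+Cm\tau)=\tau\geq0.$$
If $\langle u,f\rangle=0$, then $\tau$ and the residual are zero. By R2 and Lemma 7, $\chi\cdot u$ then vanishes on $W$. □

## 7. The Complexity of the Strong Product

### 7.1 Expressing Satisfiability

We encode truth assignments as vertices of a Klee–Minty cube that project onto a parabola. For such projections, see Gärtner, Helbling, Ota, and Takahashi (2013) and Bach, Disser, Huiberts, and Mosis (2025). The only additional point here is that $L$ must not grow with the formula.

Consider a formula in conjunctive normal form, with variables $V_0,\dots,V_{M-1}$ and three literals per clause. The unknowns are non-negative numbers $\kappa$ and $o$, numbers $\xi_i,q_i,\zeta_i$ for $0\leq i\leq M$, and a number $y_\ell$ for each literal $\ell$. With $i$ ranging over $0,\dots,M-1$, the constraints are
$$\begin{aligned}
&\xi_0\leq\kappa,\qquad\xi_{i+1}\leq\kappa,\qquad\xi_{i+1}\leq5\xi_i,\qquad\xi_{i+1}\leq5(\kappa-\xi_i),\\
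&25q_i=4\xi_{i+1}+q_{i+1},\qquad q_M=0,\\
&\vartheta\kappa=\kappa+\xi_0,\qquad\vartheta\xi_0=2\xi_0-q_0,\\
&y_{V_i}\leq5\xi_i,\qquad y_{\neg V_i}\leq5(\kappa-\xi_i),\\
&4\kappa\leq y_\ell+y_{\ell'}+y_{\ell''}\quad\text{for each clause }\ell\vee\ell'\vee\ell'',\\
&32\zeta_0=\kappa,\qquad32\zeta_{i+1}=\zeta_i,\qquad o=\zeta_M.
\end{aligned}\tag{9}$$
This is a system with $m=0$, once negative terms are moved across and integer multiples are written as repeated terms.

**Lemma 9.** *If the formula is satisfiable, then system (9) is solvable. Otherwise it is $3$-refuted.*

*Proof.* For $\kappa=1$, let $\alpha_i:=5\xi_i-\xi_{i+1}$ and $\beta_i:=5(1-\xi_i)-\xi_{i+1}$. Then
$$\alpha_i\beta_i=25\xi_i(1-\xi_i)-4\xi_{i+1}-\xi_{i+1}(1-\xi_{i+1}).\tag{10}$$

Given a satisfying assignment, put $\kappa:=1$ and $\xi_M:=0$. Let $\xi_i:=1-\xi_{i+1}/5$ if $V_i$ is true, and $\xi_i:=\xi_{i+1}/5$ otherwise. One of $\alpha_i,\beta_i$ is then zero and the other is positive. Let $q_i:=\xi_i(1-\xi_i)$ and $\vartheta:=1+\xi_0$. Give each $y_\ell$ its upper bound, which is at least $4$ for a true literal, and let the last line determine the $\zeta_i$ and $o$. By Eq. (10) all constraints hold, and $o=32^{-M-1}>0$.

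Conversely, suppose that $\kappa=1$ and that the residual is $\epsilon\leq32^{-M-1}$. We show that the formula is satisfiable.

We have $0\leq\xi_i\leq1+\epsilon$, $\alpha_i,\beta_i\geq-\epsilon$ and $2\leq\alpha_i+\beta_i\leq5$. So the larger of $\alpha_i$ and $\beta_i$ lies in $[1,6]$, and $\alpha_i\beta_i\geq-6\epsilon$. Let $\delta_i:=\xi_i(1-\xi_i)-q_i$. By Eq. (10),
$$|25\delta_i-\delta_{i+1}-\alpha_i\beta_i|\leq\epsilon,\quad\text{and hence}\quad\delta_{i+1}\leq25\delta_i+7\epsilon.\tag{11}$$
Moreover, $\delta_M\geq-3\epsilon$ and
$$\delta_0=\xi_0(\vartheta-1-\xi_0)-(\vartheta\xi_0-2\xi_0+q_0)\leq3\epsilon.$$
Forward induction gives $\delta_i\leq3\cdot32^i\epsilon$, and backward induction gives $\delta_i\geq-3\epsilon$. Substituting in Eq. (11), we find that $\alpha_i\beta_i\leq3\cdot32^{i+1}\epsilon\leq3/32$. Hence $\min\{\alpha_i,\beta_i\}\leq3/32$.

Make $V_i$ false if $\alpha_i\leq3/32$, in which case $5\xi_i\leq9/8$. Make it true otherwise, in which case $5(1-\xi_i)\leq9/8$. Every false literal has $y_\ell\leq9/8+\epsilon$. As $27/8+3\epsilon<4-\epsilon$, no clause has three false literals.

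For an unsatisfiable formula, homogeneity now implies that $\kappa\leq32^{M+1}\epsilon$ for any values of the unknowns, where $\epsilon$ is their residual. The last line of (9) gives $o\leq32^{-M-1}\kappa+2\epsilon\leq3\epsilon$, which is R1. If $\epsilon=0$, then $\kappa=\xi_0=0$, which is R2. □

### 7.2 Tabulated Gambles

To keep the table small, we replace the coins $T_j$ by logarithmically many. The tool is a superimposed code (Kautz & Singleton, 1964), whose standard greedy construction we recall.

**Lemma 10.** *Given a finite set $J$, we can find in polynomial time sets $A_j\subseteq\{1,\dots,q\}$, $j\in J$, with $q=O(\log|J|)$, such that $A_j\not\subseteq A_k\cup A_l$ whenever $j\notin\{k,l\}$.*

*Proof.* Put a new element into each $A_j$ independently with probability $1/2$. This settles any given triple $(j,k,l)$ with probability at least $1/8$. The method of conditional expectations finds a choice that settles at least an eighth of the remaining triples. After $O(\log|J|)$ rounds, none remain. □

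**Theorem 11.** *In both models, it is coNP-hard to decide whether a tabulated gamble belongs to $\mathcal S$.*

*Proof.* Given a formula, apply Lemma 5 and Proposition 8 to system (9), with $m=0$ and $\nu:=\mathbb I_{\{0\}}$. The resulting gamble $f(T,z)$ vanishes unless $1\leq|T|\leq2$.

With the sets of Lemma 10, let $c(T):=\bigcup_{j\in T}A_j$ and $c^-(A):=\{j\colon A_j\subseteq A\}$. Both maps are monotone, and $c^-(c(T))=T$ for $1\leq|T|\leq2$. We let them act on outcomes by leaving $z$ unchanged. On $q+1$ coins and the die, define the balanced gamble
$$f'(A,z):=\sum_{T\colon c(T)=A}f(T,z).$$
Its table can be computed in polynomial time, and $\langle u',f'\rangle=\langle u'\circ c,f\rangle$ for all $u'$.

If the formula is satisfiable, take the $u$ that rejects $f$. Then $u':=u\circ c^-$ satisfies U1–U3 everywhere, and $\langle u',f'\rangle=\langle u,f\rangle<0$. So $f'\notin\mathcal S$.

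If it is unsatisfiable, note that $u'\in U_\vartheta(c(W))$ implies $u'\circ c\in U_\vartheta(W)$. The hypothesis of Proposition 3 therefore passes from $f$ and $W$ to $f'$ and $c(W)$. So $f'\in\mathcal S$. □

In the finitely generated model, membership of the independent natural extension amounts to one linear programme of size polynomial in the table, by Eq. (1). The lower prevision induced by $\mathcal S$ can also be computed in time polynomial in the table, because with $n$ coins there are only $O(2^n)$ products of extreme points.

### 7.3 Gambles of Bounded Width

We first prove an upper bound for general marginals. We assume that each marginal is given by a Boolean combination of rational linear inequalities, possibly with existentially quantified auxiliary variables. This covers descriptions by generators as well.

**Proposition 12.** *For coherent marginals given in this way, and a gamble given as a sum of tables, membership of the strong product is in coNEXPTIME.*

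We use the following theorem of Renegar (1992, Theorem 1.1). Consider a prenex sentence over the reals with a fixed number of quantifier blocks and $k$ variables. Suppose it involves $r$ polynomials of degree at most $D\geq2$, with integer coefficients of at most $B$ bits. Then it can be decided in time polynomial in $B$, in the size of its Boolean part, and in $(rD)^{k^{O(1)}}$.

*Proof.* We can tabulate $f$ in exponential time, so we may assume that $f\neq0$.

For an ordered basis $b_n=(b_{n,1},\dots,b_{n,|\mathcal X_n|})$ of the gambles on $\mathcal X_n$, let $\mathcal M(b_n)$ be the set of gambles whose first non-zero coordinate is positive. Call $b=(b_n)_{n\in N}$ *admissible* if each $b_n$ is a basis and $\mathcal D_n\subseteq\mathcal M(b_n)$. This is expressed by a universal formula of polynomial size. By Lemma 1, the admissible $b$ yield exactly the families of maximal sets in Eq. (2).

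Put $b_{n,|\mathcal X_n|+1}:=0$. For any real $R$, the gambles $b_{n,i}-Rb_{n,i+1}$ form a basis and belong to $\mathcal M(b_n)$. In this basis, the $i$-th coordinate of $\sum_k\alpha_kb_{n,k}$ is $\sum_{k\leq i}\alpha_kR^{i-k}$. So every element of $\mathcal M(b_n)$ has non-negative coordinates for all sufficiently large $R$.

Let $P:=|\mathcal X_N|$, and let $G(b,R)$ be the matrix with columns $\mathbb I_{\{x_{N\setminus\{n\}}\}}(b_{n,i}-Rb_{n,i+1})$. It has rank $P$. If $f\in\otimes_n\mathcal M(b_n)$, then by Eq. (1) $f$ lies in the cone of these columns for all large $R$. If $f\notin\otimes_n\mathcal M(b_n)$, then it lies in that cone for no $R$.

A vector lies outside a full-dimensional finitely generated cone if and only if some hyperplane spanned by generators has the vector strictly on one side and all generators weakly on the other (Schrijver, 1986, Theorem 7.1). Here, this means that for some list $I$ of $P-1$ column indices,
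$$\det(G_I,f)\neq0\quad\text{and}\quad\det(G_I,f)\det(G_I,g)\leq0\text{ for all columns }g\text{ of }G(b,R).\tag{12}$$
There are finitely many lists. Hence $f$ lies outside the strong product if and only if, for some $I$,
$$(\exists b)\big(b\text{ is admissible and }(\forall R_0)(\exists R>R_0)\text{ Eq. (12) holds}\big).$$

A non-deterministic machine guesses $I$. The sentence has a prenex form with three quantifier blocks and polynomially many variables. There are exponentially many determinants, each of degree at most $2P$. They have exponentially many coefficients of at most exponential length, which can be found by interpolation in exponential time. After clearing denominators, Renegar's algorithm decides the sentence in exponential time. □

**Theorem 13.** *In both models, it is coNEXPTIME-complete to decide whether a gamble of width at most seven belongs to $\mathcal S$.*

*Proof.* The upper bound is Proposition 12.

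For hardness, consider a formula that is given succinctly, by a circuit that maps the number of a clause to its three literals. Satisfiability of such formulas is NEXPTIME-complete (Papadimitriou & Yannakakis, 1986; Papadimitriou, 1994, Chapter 20).

Store the unknowns of system (9) in a fixed number of arrays, with $m$ large enough to number all literals and clauses. Each family of constraints in (9) has a fixed shape, and its indices are computed by circuits of polynomial size. It is therefore a single constraint in the sense of Definition 3, where any index that is out of range is replaced by a valid one. This gives a system of polynomial size with the same residual as (9). By Lemma 9, it is solvable if the formula is satisfiable, and $3$-refuted if it is not.

Apply Lemma 5 and Proposition 8 with $\nu(k):=1-k$. The resulting gamble $f$ belongs to $\mathcal S$ exactly when the formula is unsatisfiable.

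The integer $\Lambda$ has polynomially many bits. Each test, and $g$, is a product of three factors: a polynomial of degree at most four in the coins $T_j$, a function of at most two other coins, and a gamble on the die. Expanding these polynomials expresses $f$, in polynomial time, as a sum of tables on at most seven variables. □

For comparison, consider the question whether such a gamble has a positive lower prevision. In the uniform model, we only have to add up the averages of its tables. In the finitely generated model, a negative answer is certified by one extreme point per marginal, so the question is in coNP. Since NP ≠ NEXPTIME, non-membership of $\mathcal S$ has no system of certificates that can be checked in polynomial time.

## 8. Conclusions

The finite representations that De Cooman and Miranda obtain for the independent natural extension have no semilinear counterpart for their strong product. Nor can its membership problem be solved in deterministic exponential time for gambles of width seven, unless EXPTIME = NEXPTIME. Zero probabilities play no part in this, since both statements hold in the uniform model.

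The difficulty lies in the ties. In the uniform model, all gambles in our reductions have prevision zero, and adding any positive constant makes them desirable. Someone who needs only unconditional lower previsions can therefore keep using extreme points. Someone who also wants the strict preferences, and a finite linear description of them, needs a different definition of the product.

Several questions remain. We do not know whether the strong product of just two semilinear marginals is always semilinear, or whether Theorems 4 and 13 have analogues in which all variables take at most three values. We have also not tried to find the smallest width for which Theorem 13 holds.
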